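# A Short Proof of the Eigenvalue Characterization of Least Squares Realization by Polynomial Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least squares (LS) fit of a real autonomous single-output linear time-invariant model of order $n$ to $N>2n$ samples. Lagauw, Vanpoucke and De Moor showed that the parameters of every local minimizer form an eigentuple of a cubic rectangular multiparameter eigenvalue problem (MEP). Their proof treats the critical points of full order by a rank argument and excludes the others by perturbing poles. We replace both parts by one polynomial division. When the Lagrange multiplier is divided by the characteristic polynomial, the remainder is a direction in which the model can move while the fitted data stay fixed. At a local minimizer this forces the remainder to vanish, and the quotient gives the eigenvector. The proof holds for all real data and needs no separate treatment of repeated poles, complex poles or lower-order dynamics.

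*Key words:* Least squares realization; Multiparameter eigenvalue problem; Walsh's Theorem; Polynomial division.

## 1 Introduction

This paper gives a short proof of the main theorem of Lagauw, Vanpoucke and De Moor [5] on the *least squares (LS) realization problem*. It uses the Lagrange multiplier rule, division with remainder, and the fact that a nonzero polynomial has finitely many monic divisors.

### 1.1 Problem formulation

Throughout, $n\ge 1$ and $N>2n$. A *model* is a real monic polynomial $a(z)=z^n+a_1z^{n-1}+\cdots+a_n$, with parameter vector $\boldsymbol a=[a_n\ \cdots\ a_1]^{\mathsf T}$. A sequence $\widehat{\boldsymbol y}=[\widehat y_0\ \cdots\ \widehat y_{N-1}]^{\mathsf T}\in\mathbb R^N$ is *compliant* with the model if

$$
\widehat y_{k+n}+a_1\widehat y_{k+n-1}+\cdots+a_n\widehat y_k=0,\qquad k=0,\dots,N-n-1. \tag{1}
$$

For data $\boldsymbol y\in\mathbb R^N$, the LS realization problem is

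$$
\underset{\boldsymbol a\in\mathbb R^n,\ \widehat{\boldsymbol y}\in\mathbb R^N}{\text{minimize}}\quad \tfrac12\|\boldsymbol y-\widehat{\boldsymbol y}\|_2^2\qquad\text{subject to (1)}. \tag{2}
$$

The difference $\widetilde{\boldsymbol y}=\boldsymbol y-\widehat{\boldsymbol y}$ is the *misfit*. A *local minimizer* is a feasible pair $(\boldsymbol a,\widehat{\boldsymbol y})$ with an open neighborhood in which no feasible pair has a smaller cost. It need not be strict or isolated.

One may also eliminate $\widehat{\boldsymbol y}$ and minimize

$$
J(\boldsymbol a)=\min\left\{\tfrac12\|\boldsymbol y-\widehat{\boldsymbol y}\|_2^2 \;:\; \widehat{\boldsymbol y}\text{ satisfies (1)}\right\}. \tag{3}
$$

Every feasible pair $(\boldsymbol a,\widehat{\boldsymbol y})$ costs at least $J(\boldsymbol a)$. Hence a local minimizer of $J$, paired with its optimal $\widehat{\boldsymbol y}$, is a local minimizer of (2), and it suffices to study (2).

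### 1.2 Contributions and outline

The contributions are the following.

1. We prove directly that the misfit of every local minimizer, read as a polynomial, is divisible by $a(z)^2$ (Theorem 1). The main theorem of [5] follows by one matrix multiplication (Theorem 2). No result of [5] is used, nor is its assumption that the Hankel matrix of the data has full column rank.
2. For each critical point that the multiparameter eigenvalue problem (MEP) omits, the proof gives an explicit line through that point on which $J$ is strictly smaller, with finitely many exceptions (Proposition 1). The rank statements of [5] also follow (Corollary 1).
3. The argument still applies when a real factor of the monic polynomial $a(z)$ is prescribed (Proposition 2).

Section 1.3 discusses earlier work. Section 2 writes the model equations in terms of polynomials. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 collects the further consequences, Section 6 gives two examples, and Section 7 concludes.

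### 1.3 Background and literature overview

De Moor [2] showed that (2) leads to an MEP, and observed that optimal misfits are obtained by passing a signal twice through the same finite impulse response (FIR) filter. This is a finite-length analogue of Walsh's Theorem in rational approximation [9]. Lagauw, Vanpoucke and De Moor [4,5] used the property to construct the smaller MEP considered here.

The proof in [5] has two parts. The first assumes that the Hankel matrix of $\widehat{\boldsymbol y}$ has rank $n$, and identifies a left null space by counting dimensions [5, Theorem 1 and Lemma 1]. The second shows that local minimizers meet this assumption [5, Lemma 2, Corollary 1 and Lemma 3]. It passes to a Vandermonde basis, computes the effect of adding a pole, relates a loss of rank to a mode that does not contribute, and moves the corresponding pole. Repeated poles require confluent Vandermonde vectors, and complex poles must be moved in pairs.

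Related results are proved in the same two parts. Zvonarev and Golyandina show that the tangent space at a sequence of exact rank $n$ is the solution space of the recurrence given by $a(z)^2$, and separately that global minimizers have exact rank unless the data have lower rank [10, Theorem 2.3, Lemmas 1 and 2]. In $H_2$ approximation, a tangent space computation is likewise combined with a separate proof that local minimizers have full degree; see [7] and the account in [3, Section 2]. The fixed-pole extension [8] follows [5] and gives an outline of the second part.

Several ingredients below come from this literature. The first-order conditions are those of [5], and reading Toeplitz matrices as polynomial multiplication is standard (see, e.g., [3]). Division by the denominator is an established tool in $H_2$ approximation [1]. Our count of divisors is a version, in terms of coefficients, of the count of roots in the proof of [5, Corollary 1]. The step that is new, as far as we know, is to *perturb the model by the remainder of the Lagrange multiplier*. With this choice, neither the rank nor the poles enter the proof.

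## 2 Model Dynamics

Let $\mathcal P_m$ be the space of real polynomials of degree less than $m$, including zero. We identify $\boldsymbol p\in\mathbb R^m$ with $p=p_0+p_1z+\cdots+p_{m-1}z^{m-1}\in\mathcal P_m$ and write $\langle f,h\rangle=\sum_k f_kh_k$. Models are the one exception: $\boldsymbol a$ omits the leading coefficient of $a$. Thus, for $r\in\mathcal P_n$ and $t\in\mathbb R$, the polynomial $a+tr$ is again a model, with parameters $\boldsymbol a+t\boldsymbol r$.

Let $\boldsymbol T^{\boldsymbol a}_m\in\mathbb R^{m\times(m+n)}$ be the banded Toeplitz matrix whose rows are the coefficient vectors of $a,za,\dots,z^{m-1}a$. Then

$$
(\boldsymbol T^{\boldsymbol a}_m)^{\mathsf T}\boldsymbol p\ \text{ is the coefficient vector of }\ ap,\qquad p\in\mathcal P_m. \tag{4}
$$

In particular, $\boldsymbol T^{\boldsymbol a}_m$ has full row rank.

The constraint (1) reads $\boldsymbol T^{\boldsymbol a}_{N-n}\widehat{\boldsymbol y}=\boldsymbol 0$. It says that $\widehat y$ is orthogonal to every multiple of $a$ in $\mathcal P_N$. For compliant $\widehat{\boldsymbol y}$ we therefore have

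$$
\langle\widehat y,f\rangle=\langle\widehat y,h\rangle\qquad\text{whenever } f,h\in\mathcal P_N \text{ and } f\equiv h \pmod a. \tag{5}
$$

## 3 Characterizing Optimality

### 3.1 First-order conditions

We use the Lagrange multiplier rule in its textbook form [6, Theorem 12.1]. Let $F$ and $\boldsymbol h$ be continuously differentiable, and let $\boldsymbol x$ be a local minimizer of $F$ subject to $\boldsymbol h=\boldsymbol 0$. If the Jacobian of $\boldsymbol h$ at $\boldsymbol x$ has full row rank, then $\boldsymbol x$ is a stationary point of $F+\boldsymbol\ell^{\mathsf T}\boldsymbol h$ for some vector $\boldsymbol\ell$.

The constraint Jacobian of (2) contains $\boldsymbol T^{\boldsymbol a}_{N-n}$ as its $\widehat{\boldsymbol y}$-block, so it has full row rank everywhere. By (4), the Lagrangian is

$$
\tfrac12\|\boldsymbol y-\widehat{\boldsymbol y}\|_2^2+\langle\widehat y,a\ell\rangle,\qquad \ell\in\mathcal P_{N-n}.
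$$

Differentiating with respect to $\ell$, $\widehat y$ and $a$ shows that every local minimizer has a multiplier $\ell\in\mathcal P_{N-n}$ such that

$$
\langle\widehat y,ap\rangle=0\quad\text{for all }p\in\mathcal P_{N-n}, \tag{6a}
$$

$$
\widetilde y=a\ell, \tag{6b}
$$

$$
\langle\widehat y,\ell b\rangle=0\quad\text{for all }b\in\mathcal P_n. \tag{6c}
$$

A real solution $(\boldsymbol a,\widehat{\boldsymbol y},\boldsymbol\ell)$ of (6) is called a *critical point*.

### 3.2 Dividing the multiplier by the model

By (6b), the misfit of a local minimizer is divisible by $a$. We now show that it is divisible by $a^2$.

**Theorem 1 (Double FIR filter at minimizers)** *Let $\boldsymbol y\in\mathbb R^N$ be arbitrary, and let $(\boldsymbol a,\widehat{\boldsymbol y})$ be a local minimizer of (2). Then $\widetilde y=a^2g$ for some $g\in\mathcal P_{N-2n}$. Equivalently,*

$$
\widetilde{\boldsymbol y}=(\boldsymbol T^{\boldsymbol a}_{N-n})^{\mathsf T}(\boldsymbol T^{\boldsymbol a}_{N-2n})^{\mathsf T}\boldsymbol g. \tag{7}
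$$

**PROOF.** Take $\ell$ as in (6) and divide it by $a$:

$$
\ell=ag+r,\qquad g\in\mathcal P_{N-2n},\quad r\in\mathcal P_n. \tag{8}
$$

Let $p\in\mathcal P_{N-n}$, and let $b\in\mathcal P_n$ be its remainder modulo $a$. The products $rp$ and $\ell b$ lie in $\mathcal P_N$ and are congruent modulo $a$. So (5) and (6c) give

$$
\langle\widehat y,rp\rangle=\langle\widehat y,\ell b\rangle=0. \tag{9}
$$

Together with (6a), this shows that $\widehat{\boldsymbol y}$ is compliant with the model $a+tr$ for every $t\in\mathbb R$.

The feasible pairs $(\boldsymbol a+t\boldsymbol r,\widehat{\boldsymbol y})$ all have the same misfit, and hence the same cost. For small $|t|$ they lie in the open neighborhood on which that cost is minimal, so they are local minimizers too. Applying (6b) to each of them shows that $a+tr$ divides $\widetilde y=a\ell$ for all small $|t|$. If $r\neq0$, then $\ell\ne0$, and the nonzero polynomial $a\ell$ has infinitely many distinct monic divisors. This is impossible, so $r=0$ and $\widetilde y=a^2g$. By (4), this is (7). ∎

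## 4 Multiparameter Eigenvalue Problem

The MEP of [5, Equation (19)] is

$$
\mathcal M(\boldsymbol a)\boldsymbol v=\boldsymbol 0,\qquad
\mathcal M(\boldsymbol a)=\begin{bmatrix}\boldsymbol T^{\boldsymbol a}_{N-n}\boldsymbol y & \ \boldsymbol T^{\boldsymbol a}_{N-n}(\boldsymbol T^{\boldsymbol a}_{N-n})^{\mathsf T}(\boldsymbol T^{\boldsymbol a}_{N-2n})^{\mathsf T}\end{bmatrix}. \tag{10}
$$

The matrix $\mathcal M(\boldsymbol a)$ has size $(N-n)\times(N-2n+1)$ and is cubic in $\boldsymbol a$. An *affine eigentuple* is a point $\boldsymbol a\in\mathbb C^n$ at which (10) has a solution $\boldsymbol v\neq\boldsymbol 0$. The next statement is [5, Theorem 2], without the assumption on the data.

**Theorem 2** *Let $n\geq1$, $N>2n$ and $\boldsymbol y\in\mathbb R^N$. The parameter vector $\boldsymbol a$ of every local minimizer of (2), and in particular of every global minimizer, is a real affine eigentuple of (10).*

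**PROOF.** Multiply (7) by $\boldsymbol T^{\boldsymbol a}_{N-n}$. Since $\boldsymbol T^{\boldsymbol a}_{N-n}\widehat{\boldsymbol y}=\boldsymbol 0$, the left-hand side becomes $\boldsymbol T^{\boldsymbol a}_{N-n}\boldsymbol y$. Hence (10) holds with $\boldsymbol v=[-1\ \ \boldsymbol g^{\mathsf T}]^{\mathsf T}\neq\boldsymbol 0$. ∎

The proof of the main theorem is now complete. It does not depend on anything that follows.

## 5 Lower-Order Models and Fixed Poles

### 5.1 Critical points omitted by the MEP

The derivation of (9) used only (6), so (9) holds at every critical point. The remainder $r$ decides which critical points the MEP retains.

**Proposition 1** *Every real affine eigentuple of (10) is the parameter vector of a critical point. Moreover, let $(\boldsymbol a,\widehat{\boldsymbol y},\boldsymbol\ell)$ be a critical point, with $r$ as in (8). Then:*

1. *$\boldsymbol a$ is an eigentuple of (10) if and only if $r=0$;*
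2. *if $r\ne0$, then $J(\boldsymbol a+t\boldsymbol r)\le J(\boldsymbol a)$ for all $t\in\mathbb R$, with equality for only finitely many $t$.*

**PROOF.** Write $\boldsymbol T=\boldsymbol T^{\boldsymbol a}_{N-n}$. For the first assertion we follow [5, Lemma 1]. At a real eigentuple, $\mathcal M(\boldsymbol a)$ has a nonzero real null vector. The block $\boldsymbol T\boldsymbol T^{\mathsf T}(\boldsymbol T^{\boldsymbol a}_{N-2n})^{\mathsf T}$ has full column rank, so this vector can be scaled to $[-1\ \ \boldsymbol g^{\mathsf T}]^{\mathsf T}$. Put $\ell=ag$ and $\widehat y=y-a^2g$. Then (6b) holds by definition, (6a) is (10), and (6c) follows from (5) because $a$ divides $\ell b$.

For a given $\boldsymbol a$, conditions (6a) and (6b) force $\boldsymbol\ell=(\boldsymbol T\boldsymbol T^{\mathsf T})^{-1}\boldsymbol T\boldsymbol y$. At an eigentuple the multiplier is therefore the one just constructed, and $r=0$. Conversely, $r=0$ gives (7), and hence (10). This proves item 1.

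By (6a) and (6b), $\widehat{\boldsymbol y}$ is the orthogonal projection of $\boldsymbol y$ onto $\ker\boldsymbol T$, so $J(\boldsymbol a)=\frac12\|\widetilde{\boldsymbol y}\|_2^2$. By (9), $\widehat{\boldsymbol y}$ is also compliant with $a+tr$, which gives the inequality in item 2. Equality holds exactly when $\widehat{\boldsymbol y}$ is also the projection for the model $a+tr$, that is, when $a+tr$ divides $\widetilde y=a\ell$. For $r\neq0$ this happens for only finitely many $t$. ∎

### 5.2 Lower-order dynamics

Let $\widehat{\boldsymbol Y}=[\widehat y_{k+j}]\in\mathbb R^{(N-n)\times(n+1)}$ be the Hankel matrix of $\widehat{\boldsymbol y}$, and define $\boldsymbol Y$ from $\boldsymbol y$ in the same way. Although they are no longer needed for Theorem 2, both [5, Theorem 1] and [5, Lemma 3] can be recovered from the argument above.

**Corollary 1** *Every critical point with $\operatorname{rank}\widehat{\boldsymbol Y}=n$ satisfies (7) for some $\boldsymbol g$. If $\boldsymbol Y$ has full column rank, then every local minimizer has $\operatorname{rank}\widehat{\boldsymbol Y}=n$.*

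**PROOF.** A polynomial $s\in\mathcal P_{n+1}$ lies in the kernel of $\widehat{\boldsymbol Y}$ exactly when $\langle\widehat y,sp\rangle=0$ for all $p\in\mathcal P_{N-n}$. This kernel contains $a$, which has degree $n$. So the rank equals $n$ if and only if the kernel contains no nonzero $s\in\mathcal P_n$.

By (9), the kernel contains $r$. Rank $n$ therefore gives $r=0$, which is the first claim. For the second, full column rank of $\boldsymbol Y$ implies $\widetilde y\ne0$. If $s\in\mathcal P_n$ is in the kernel, then $a+ts$ divides $\widetilde y$ for all small $|t|$, as in the proof of Theorem 1. Hence $s=0$. ∎

### 5.3 Fixed poles

Vermeersch, Lagauw and De Moor [8] restrict (2) to models $a=cu$, where the factor $c$ is prescribed. The next result proves the inclusion of the local minimizers stated in [8, Theorem 1], for the monic normalization.

**Proposition 2** *Let $c$ be a real monic polynomial of degree $n-q$, with $1\le q\le n$. Restrict (2) to the models $a=cu$ with $u$ real and monic of degree $q$. At every local minimizer of the restricted problem, $\widetilde y=cu^2g$ for some $g\in\mathcal P_{N-n-q}$. Consequently, with $\boldsymbol T^{\boldsymbol u}_{N-n-q}$ built from $u$ as in Section 2,*

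$$
\begin{bmatrix}\boldsymbol T^{\boldsymbol a}_{N-n}\boldsymbol y & \ \boldsymbol T^{\boldsymbol a}_{N-n}(\boldsymbol T^{\boldsymbol a}_{N-n})^{\mathsf T}(\boldsymbol T^{\boldsymbol u}_{N-n-q})^{\mathsf T}\end{bmatrix}\begin{bmatrix}-1\\ \boldsymbol g\end{bmatrix}=\boldsymbol 0 .
$$

**PROOF.** The multiplier rule applies as before. It gives (6a), (6b) and $\langle\widehat y,c\ell b\rangle=0$ for all $b\in\mathcal P_q$. Divide $\ell=ug+r$ with $r\in\mathcal P_q$. Let $p\in\mathcal P_{N-n}$ have remainder $b$ modulo $u$. Then $crp$ and $c\ell b$ lie in $\mathcal P_N$ and are congruent modulo $a$, so $\langle\widehat y,crp\rangle=0$ by (5).

Thus $\widehat{\boldsymbol y}$ is compliant with $c(u+tr)$ for all $t$, and for small $|t|$ these pairs are local minimizers of the restricted problem. By (6b), $u+tr$ then divides $\widetilde y=a\ell$, which forces $r=0$ as in Theorem 1. The matrix identity follows as in Theorem 2. ∎

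## 6 Numerical Examples

Both examples can be checked by hand.

**Example 1** Let $n=1$ and $\boldsymbol y=[2\ \ 5\ \ 2]^{\mathsf T}$. Projecting $\boldsymbol y$ onto $[1\ \ {-a_1}\ \ a_1^2]^{\mathsf T}$ gives

$$
2J(a_1)=6+\frac{(a_1+1)^2(23a_1^2-26a_1+23)}{1+a_1^2+a_1^4},
$$

so the global minimizer is $a=z-1$. There $\widehat{\boldsymbol y}=[3\ \ 3\ \ 3]^{\mathsf T}$ and $\widetilde y=-(z-1)^2$, as Theorem 1 predicts. The matrix in (10) and its determinant are

$$
\mathcal M(a_1)=\begin{bmatrix}2a_1+5&a_1^3+2a_1\\5a_1+2&2a_1^2+1\end{bmatrix},\qquad
\det\mathcal M(a_1)=(1-a_1^2)(5a_1^2-2a_1+5),
$$

so $a_1=-1$ is indeed an eigenvalue.

The model $a=z+2$ gives a critical point with $\widehat{\boldsymbol y}=\boldsymbol 0$ and $\ell=2z+1$. Here $r=-3$, and accordingly $a_1=2$ is not an eigenvalue. The polynomial $z+2-3t$ divides $\widetilde y=(z+2)(2z+1)$ only for $t=0$ and $t=\frac12$. Every other $t$ lowers $J$.

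**Example 2** Let $n=2$ and $\boldsymbol y=[1\ \ 0\ \ 0\ \ 1\ \ 1]^{\mathsf T}$. The model $a=z^2$ has a double pole. It gives a critical point with $\widehat{\boldsymbol y}=[1\ \ 0\ \ 0\ \ 0\ \ 0]^{\mathsf T}$ and $\ell=z+z^2$. The remainder is $r=z$, so the perturbation $a+tr=z(z+t)$ splits the double pole.

The sequences compliant with $z(z+t)$ are spanned by $\widehat{\boldsymbol y}$ and $[0\ \ 1\ \ {-t}\ \ t^2\ \ {-t^3}]^{\mathsf T}$. Therefore

$$
2J(\boldsymbol a+t\boldsymbol r)=2-\frac{t^4(1-t)^2}{1+t^2+t^4+t^6}.
$$

This is smaller than $2J(\boldsymbol a)$ except at $t=0$ and $t=1$, the two values for which $z(z+t)$ divides $\widetilde y=z^3(z+1)$. The decrease near $t=0$ is of fourth order. A second-derivative test along this line would miss it, whereas the count of divisors detects it.

## 7 Conclusions and Future Work

The theorem of Lagauw, Vanpoucke and De Moor follows from dividing the Lagrange multiplier by the characteristic polynomial. If the remainder vanishes, the quotient gives an eigenvector of the MEP. If it does not, it is a direction in which the model can be improved.

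The proof uses division with remainder for scalar polynomials in one variable. We leave open whether division of polynomial matrices gives an equally short treatment of models with several outputs.
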